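# Duality without constraint qualification for convex stochastic problems of Bolza

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex problem of Bolza is considered over Itô processes in $R^n$, with an extended-real-valued Lagrangian and separate initial and terminal costs. Besides convexity, lower semicontinuity and measurability, it is assumed only that the infimum is finite. A dual problem is shown to attain its minimum with no duality gap, and a pointwise Euler-Lagrange inclusion is shown to be necessary and sufficient for optimality. The dual problem extends Bismut's and depends on the set of admissible processes. Conjugates are taken over subspaces generated by these processes, and the adjoint equation is imposed as a supermartingale inequality in Itô's product formula. Examples show the need for these changes; in particular, there may be no semimartingale adjoint. An integrated form of the result is proved for convex stochastic programs with finite-dimensional state on an arbitrary time set.

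**Introduction.** Rockafellar [16] showed that the dual of a convex problem of Bolza has a solution under two hypotheses of finite-dimensional character. The first, his condition $(D_0)$, excludes state constraints. The second asks that the relative interiors of two sets of endpoint pairs meet. The main difficulty in his proof is to show that a multiplier produced by separation has no finitely additive part.

Later work has widened the class of problems while keeping hypotheses of this kind. State constraints lead, under interiority conditions, to dual arcs of bounded variation [17], [12]. Bismut [2] formulated the stochastic dual problem and its Euler-Lagrange condition. Necessary conditions are known for linear stochastic systems without state constraints [5], and for a class of singular control problems under regularity assumptions [13]. In discrete time, dual solutions are obtained from strict feasibility or continuity conditions combined with a recourse condition [18], [14]; see also [1]. Such hypotheses are restrictive in the presence of noise, because almost sure constraints seldom have interior points in any space but $L^\infty$.

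We show that no hypothesis of this kind is needed if the dual problem is suitably extended. Theorem 1 gives a dual solution and excludes a duality gap whenever the infimum is finite. The states of the admissible processes may span a subspace whose dimension changes at random and uncountably often. There is no growth or compactness condition. The multipliers are nevertheless ordinary adapted processes, and the Euler-Lagrange inclusion holds almost everywhere, including the times at which the problem degenerates. The price is that the dual problem refers to the set of admissible processes. We make no assertion about the existence of a solution to the original problem.

Several ideas are borrowed. Dualizing only after restriction to a minimal face is the method of Borwein and Wolkowicz [3]. Supporting prices for convex dynamic programs appear in Weitzman [19], and duality by subsolutions in Fleming and Vermes [8]. Supermartingales serve as dual variables in Kramkov and Schachermayer [10], and are obtained from regular parts of finitely additive measures in Karatzas and Žitković [9]. Lü and Zhang [11] define solutions of backward equations by testing against forward processes. The step we believe to be new is to carry out both the separation and the localization in the *weights* with which admissible processes are combined. In these variables there is always an interior point.

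## 1. Statement of the main theorem

Let $(\mathcal F_t)_{0\le t\le T}$ be a filtration satisfying the usual conditions, with $\mathcal F_0$ trivial. Let $W$ be a $d$-dimensional Brownian motion for this filtration, which it need not generate. "A.e." refers to $dt\times dP$, and $\omega$ is usually suppressed. An *arc* is an $R^n$-valued process
$$X_t=X_0+\int_0^t v\,dr+\int_0^t\sigma\,dW,$$
where $v$ and $\sigma$ are predictable and $\int_0^T(|v|+|\sigma|^2)\,dt<\infty$ a.s. We write $z^X=(X,v,\sigma)$, a process in the Euclidean space $R^N=R^n\times R^n\times R^{n\times d}$. The problem is to minimize
$$\Phi(X)=l_0(X_0)+E\int_0^T L(t,z^X_t)\,dt+E\,l_T(X_T).\tag{1.1}$$
An arc is *admissible* if $l_0(X_0)<+\infty$ and the positive parts of $L(t,z^X_t)$ and $l_T(X_T)$ are summable. For other arcs $\Phi(X)=+\infty$. Our assumptions are the following.

(A) *The functions $l_0$, $l_T(\omega,\cdot)$ and $L(t,\omega,\cdot)$ are convex and lower semicontinuous, with values in $R\cup\{+\infty\}$.*

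(B) *$l_T$ is measurable for the product of $\mathcal F_T$ with the Borel sets, and $L$ for the product of the predictable $\sigma$-field with the Borel sets.*

(C) *The number $\beta=\inf\Phi$ is finite.*

Almost sure convex constraints on states, coefficients and endpoints are expressed by infinite values. By (C), all terms in (1.1) are summable when $X$ is admissible. Subtracting a fixed admissible arc from every arc, we may assume, and do, that *the zero arc is admissible*.

For an arc $X$ and a vector $w=(\lambda,\lambda',\eta)\in R\times R\times R^d$, put
$$u^X(w)=(\lambda X,\ \lambda v+\lambda'X+\sigma\eta,\ \lambda\sigma+X\eta^\top).\tag{1.2}$$
By Itô's formula this is $z^{\lambda X}$ when $\lambda$ is a real process with $d\lambda=\lambda'dt+\langle\eta,dW\rangle$. Let $J(t)$ be the smallest predictable random subspace of $R^N$ which, for each admissible $X$, contains the range of $u^X$ a.e. Let $J_0$ and $J_T$ be the smallest random subspaces of $R^n$ containing $X_0$ and $X_T$, respectively, a.s. for each admissible $X$. These subspaces exist by Proposition 1 below. Wherever the admissible states span $R^n$, (1.2) gives $J(t)=R^N$.

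For $\pi=(s,p,q)\in R^N$ define
$$\begin{aligned}M(t,\pi)&=\sup\{\langle\pi,z\rangle-L(t,z)\mid z\in J(t)\},\\ m_0(p)&=\sup\{\langle p,x\rangle-l_0(x)\mid x\in J_0\},\\ m_T(p)&=\sup\{-\langle p,x\rangle-l_T(x)\mid x\in J_T\}.\end{aligned}\tag{1.3}$$

Supermartingales are not assumed to be right-continuous. If $S$ is a difference of supermartingales, $\hat S$ denotes the process of its right limits along the rationals, with $\hat S_T=S_T$. This is a special semimartingale.

Consider adapted processes $p$ and $\rho$, in $R^n$ and $R$, and predictable processes $s$ and $q$, in $R^n$ and $R^{n\times d}$. Suppose that $\rho_T=0$ and that $p$ agrees with a predictable process outside a null set of times. With $\pi=(s,p,q)$, we call $(\pi,\rho)$ a *dual arc* if, for every admissible $X$, the integral in
$$Z^X_t=\langle p_t,X_t\rangle-\langle p_0,X_0\rangle-\int_0^t\langle\pi_r,z^X_r\rangle\,dr\tag{1.4}$$
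converges absolutely a.s., and
$$\rho+Z^X\ \text{ is a supermartingale},\tag{1.5}$$
$$[\hat Z^X,W]_t=\int_0^t(\sigma^\top p+q^\top X)\,dr.\tag{1.6}$$
Taking $X=0$, one sees that $\rho$ is a nonnegative supermartingale, so that (1.6) makes sense.

If $dp=s\,dt+q\,dW$, then $Z^X$ is a local martingale satisfying (1.6). When it is a true martingale, as under Bismut's integrability assumptions, (1.5) holds with $\rho=0$. In general, (1.5) allows an additional singular term in the adjoint equation, and $\rho_0$ is the cost of that term (§5).

The *dual problem* is to minimize over all dual arcs
$$\Psi(\pi,\rho)=m_0(p_0)+E\int_0^TM(t,\pi_t)\,dt+E\,m_T(p_T)+\rho_0.\tag{1.7}$$
This is well defined in $R\cup\{+\infty\}$, since $M(t,\cdot)\ge-L(t,0)$, and similarly for $m_0$ and $m_T$.

For an admissible $X$, the quantities
$$\begin{aligned}D^X_t&=L(t,z^X_t)+M(t,\pi_t)-\langle\pi_t,z^X_t\rangle,\\ d^X_0&=l_0(X_0)+m_0(p_0)-\langle p_0,X_0\rangle,\\ d^X_T&=l_T(X_T)+m_T(p_T)+\langle p_T,X_T\rangle\end{aligned}$$
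are nonnegative by (1.3). Adding them and using (1.5), we find
$$\Phi(X)+\Psi(\pi,\rho)=d^X_0+E\int_0^TD^X_t\,dt+E\,d^X_T+(\rho_0-EZ^X_T),\tag{1.8}$$
where all four terms on the right are nonnegative.

**THEOREM 1.** *Assume* (A), (B) *and* (C), *with the origin placed at an admissible arc. Then*
$$\inf\Phi=-\min\Psi,$$
*the minimum being attained by a dual arc.*

**COROLLARY 1.** *Assume* (A), (B) *and* (C). *An admissible arc $\bar X$ is optimal if and only if there is a process $\pi=(s,p,q)$ with the following properties.*

(a) *$(\pi,0)$ is a dual arc when the origin is placed at $\bar X$. Thus, for each admissible $X$, the process $Z^{X-\bar X}$ is a supermartingale with the bracket prescribed by* (1.6).

(b) *A.e., $\pi_t$ is a subgradient at $z_t^{\bar X}$ of the restriction of $L(t,\cdot)$ to $z_t^{\bar X}+J(t)$.*

(c) *$p_0$ is a subgradient at $\bar X_0$ of the restriction of $l_0$ to $\bar X_0+J_0$, and a.s. $-p_T$ is a subgradient at $\bar X_T$ of the restriction of $l_T$ to $\bar X_T+J_T$.*

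*Wherever the admissible states affinely span $R^n$,* (b) *is the ordinary inclusion $(s,p,q)\in\partial L(t,\bar X,\bar v,\bar\sigma)$.*

**Proof.** Take $\bar X=0$. By Theorem 1, this arc is optimal if and only if some dual arc makes all four terms in (1.8) vanish for $X=0$. The first three vanish exactly when (b) and (c) hold. The fourth is $\rho_0$, which vanishes exactly when $\rho=0$. ∎

Even if no optimal arc exists, (1.8) shows that one multiplier serves all minimizing sequences.

**COROLLARY 2.** *If $(\pi,\rho)$ attains the minimum in Theorem 1, then every admissible $X$ satisfies*
$$d_0^X+E\int_0^TD^X_t\,dt+E\,d^X_T\le\Phi(X)-\beta.$$

Three elementary facts are collected in §2. In §3 we prove Theorem 2, an integrated form of Theorem 1 which involves no stochastic calculus and applies to other dynamics. It is localized in §4, and this completes the proof of Theorem 1. In §5 dual arcs are identified with solutions of a backward equation on intervals where the problem is nondegenerate. The examples are in §6.

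## 2. Countable families and a separation lemma

We use measurable selection in the following form [6, Chapter III]. A measurable subset of the product of a complete finite measure space with a Euclidean space has a measurable projection, and a measurable selection over that projection. Selections may then be changed on a null set to be measurable for the original $\sigma$-field. After completion, $M$ and $m_T$ are jointly measurable, being conjugates of normal integrands [6, Chapter VII].

The first proposition is standard.

**PROPOSITION 1.** *Let $(\xi_i)_{i\in I}$ be a nonempty family of measurable maps from a finite measure space to a separable metric space. There is a countable $I_0\subset I$ such that, for each $i\in I$, one has $\xi_i\in\mathrm{cl}\{\xi_k\mid k\in I_0\}$ almost everywhere.*

**Proof.** Take the metric to be bounded, and let $(e_j)$ be a dense sequence. Among nonempty countable sets $I'\subset I$, the quantity
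$$\sum_j2^{-j}\int\inf_{k\in I'}\mathrm{dist}(e_j,\xi_k)$$
attains its minimum at the union $I_0$ of a minimizing sequence. Adjoining $i$ does not decrease it. Hence, almost everywhere, $\mathrm{dist}(e_j,\xi_i)\ge\inf_{k\in I_0}\mathrm{dist}(e_j,\xi_k)$ for all $j$. Now let $e_j$ approach $\xi_i$. ∎

Applying this to the processes $z^X$ and taking linear spans gives $J(t)$. The subspaces $J_0$ and $J_T$ are obtained in the same way.

**PROPOSITION 2.** *Let $(\xi_i,y_i)_{i\in I}$ be $\mathcal G$-measurable random vectors in $R^k\times R$. Suppose that $\sum g_i\xi_i=0$ a.s. implies $\sum g_iy_i=0$ a.s., for all finite sums with bounded $\mathcal G$-measurable coefficients. Then there is a $\mathcal G$-measurable $b$ such that $y_i=\langle b,\xi_i\rangle$ a.s. for each $i$.*

**Proof.** Choose $I_0$ for the pairs $(\xi_i,y_i)$ as in Proposition 1, and let $H(\omega)$ be the span of the pairs indexed by $I_0$. Each pair of the family lies in $H$ a.s.

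The vector $e=(0,1)$ lies outside $H$ a.s. Otherwise, on a set of positive probability, it would be a combination of a fixed finite number of the pairs with bounded measurable coefficients, contrary to the hypothesis. The orthogonal projection $(h,h')$ of $e$ on $H^\perp$ is measurable, by Gram-Schmidt orthogonalization, and $h'=|(h,h')|^2>0$. Take $b=-h/h'$. ∎

**PROPOSITION 3.** *Let $f:R^k\to R\cup\{+\infty\}$ be convex. Let $G\subset R^k\times R$ be a convex set whose projection $G_0$ on $R^k$ contains $0$, and let $J$ be the span of $G_0$. Suppose that $c\le f(u)$ for all $(u,c)\in G$, and that $f$ is finite at some $u_0\in\mathrm{ri}\,G_0$. Then there is a vector $\pi$ such that*
$$c\le\langle\pi,u\rangle-\sup_{z\in J}\{\langle\pi,z\rangle-f(z)\}\quad\text{for all }(u,c)\in G.$$

**Proof.** The sets $G$ and $F=\{(u,c)\in J\times R\mid c>f(u)\}$ are nonempty, convex and disjoint. So there are a nonzero $(\pi,\theta)\in J\times R$ and a number $\kappa$ such that $\langle\pi,u\rangle-\theta c$ is at least $\kappa$ on $G$ and at most $\kappa$ on $F$. Clearly $\theta\ge0$. If $\theta=0$, then $\langle\pi,\cdot\rangle$ attains its minimum over $G_0$ at $u_0$. It is then constant on $J$, and $\pi=0$, which is excluded. We may therefore take $\theta=1$, and the supremum in the statement is at most $\kappa$. ∎

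## 3. Mixtures and supporting affine functions

Let $\mathbb T$ be a totally ordered set with least element $o$, and let $(\mathcal F_t)_{t\in\mathbb T}$ be increasing $\sigma$-fields with $\mathcal F_o$ trivial. For each $i$ in a nonempty set $I$, suppose given an adapted $R^n$-valued process $X^i$ and summable random variables $Q^i_t$, $t\in\mathbb T$. Here $Q^i_t$ represents the cost incurred by $X^i$ after time $t$.

A *mixture* is a family of weight processes
$$\mu^i_t=\sum_{t_j\le t}f^i_j,\qquad o=t_0<t_1<\dots<t_k,$$
where each $f^i_j$ is bounded and $\mathcal F_{t_j}$-measurable, and only finitely many are nonzero. The mixtures form a vector space. We write $\mu\ge0$ if every $\mu^i_t\ge0$ a.s. The *mass* of $\mu$ is $\sum_i\mu^i_o$, and its *cost* is
$$\Lambda(\mu)=\sum_{i,j}E[f^i_jQ^i_{t_j}].$$
A mixture is *balanced* if the changes of weight after time $o$ preserve both the total weight and the state:
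$$\sum_if^i_j=0,\qquad\sum_if^i_jX^i_{t_j}=0,\qquad j\ge1.\tag{3.1}$$

**THEOREM 2.** *For a real number $\beta$, the following are equivalent.*

(a) *$\Lambda(\mu)\ge\beta$ for every balanced $\mu\ge0$ of mass $1$.*

(b) *There are affine functions $\varphi_t$ on $R^n$ with $\mathcal F_t$-measurable coefficients, and $\varphi_o\equiv\beta$, such that for every $i$*
$$S^i_t=E[Q^i_t\mid\mathcal F_t]-\varphi_t(X^i_t)$$
*is a nonnegative supermartingale.*

**Proof.** Assume (b), and let $\mu$ be as in (a). With $S^i_{t_{k+1}}$ read as $0$, (3.1) and summation by parts give
$$\Lambda(\mu)-\beta=\sum_{i,j}E[f^i_jS^i_{t_j}]=\sum_{i,j}E\big[\mu^i_{t_j}(S^i_{t_j}-S^i_{t_{j+1}})\big]\ge0.$$

Now assume (a). A balanced $\mu\ge0$ of mass $0$ is zero. Hence the linear functional $\Lambda(\mu)-\beta\,\mathrm{mass}(\mu)$ is positive on the subspace of balanced mixtures. Every mixture is majorized by one with constant weights, and such a mixture is balanced. The extension theorem of M. Riesz states that a positive linear functional on a majorizing subspace of an ordered vector space has a positive linear extension to the whole space. Let $\tilde\Lambda$ be such an extension.

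For $f\in L^\infty(\mathcal F_t)$, let $[i,t,f]$ be the mixture which gives weight $f$ to $i$ from time $t$ on and has no other weights. Then
$$\nu^i_t(f)=\tilde\Lambda([i,t,f])$$
is a positive functional on $L^\infty(\mathcal F_t)$. By the Yosida-Hewitt decomposition [20], there is a largest $S^i_t\in L^1_+(\mathcal F_t)$ with $E[fS^i_t]\le\nu^i_t(f)$ for all $f\ge0$. Moreover, there are sets $A\in\mathcal F_t$, of probability arbitrarily near $1$, such that
$$\nu^i_t(f1_A)=E[f1_AS^i_t]\quad\text{for all }f.\tag{3.2}$$

Let $t<t'$ and $0\le f\in L^\infty(\mathcal F_t)$. Since $[i,t,f]-[i,t',f]\ge0$, we have
$$\nu^i_t(f)\ge\nu^i_{t'}(f)\ge E\big[f\,E[S^i_{t'}\mid\mathcal F_t]\big].$$
By maximality, $S^i$ is a supermartingale. Since $[i,o,1]$ is balanced, $S^i_o=EQ^i_o-\beta$.

Finally fix $t>o$, and take finitely many $g_i\in L^\infty(\mathcal F_t)$ with $\sum g_i\,(1,X^i_t)=0$. For every $f\in L^\infty(\mathcal F_t)$, the mixture $\sum_i[i,t,fg_i]$ is balanced and has mass $0$. Thus
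$$\sum_i\nu^i_t(fg_i)=\sum_iE[fg_iQ^i_t].$$
Apply this to functions $f$ vanishing outside a set $A$ on which (3.2) holds for all the indices involved, and let $P(A)\to1$. The result is
$$\sum_ig_i\big(E[Q^i_t\mid\mathcal F_t]-S^i_t\big)=0\quad\text{a.s.}$$
Proposition 2, with $\xi_i=(1,X^i_t)$, now furnishes $\varphi_t$. ∎

Call the family *closed under mixing* if, for each balanced $\mu\ge0$ of mass $1$, some $i$ has $EQ^i_o\le\Lambda(\mu)$.

**COROLLARY.** *Suppose the family is closed under mixing and $\beta=\inf_iEQ^i_o$ is finite. Then* (b) *holds. An index $k$ attains the infimum if and only if there is an adapted process $p$, with $p_o=0$, such that for every $i$*
$$E[Q^i_t-Q^k_t\mid\mathcal F_t]+\langle p_t,X^i_t-X^k_t\rangle$$
*is a nonnegative supermartingale.*

**Proof.** Condition (a) is immediate. If $k$ is optimal, then $S^k_o=0$ and so $S^k=0$. The displayed process, with $p_t=-\nabla\varphi_t$, is $S^i-S^k=S^i$. For the converse, set $t=o$. ∎

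**PROPOSITION 4.** *In the problem of §1, let $\mathbb T$ be $[0,T]$ preceded by an extra point $o$, and put $X_o=0$ and*
$$Q^X_t=\int_t^TL(r,z^X_r)\,dr+l_T(X_T),\qquad Q^X_o=l_0(X_0)+Q^X_0.$$
*Then the family of admissible arcs is closed under mixing.*

**Proof.** Let $\mu\ge0$ be balanced and of mass $1$, and put $X_t=\sum\mu^i_tX^i_t$. Between successive times $t_j$ this is a convex combination of arcs, with weights known at the earlier time. By (3.1) it has no jumps, and $X_0=\sum\mu^i_oX^i_0$. Thus $X$ is an arc, and $z^X=\sum\mu^iz^{X^i}$ a.e. By convexity it is admissible, and
$$\Phi(X)\le\sum_i\Big(\mu^i_o\,l_0(X^i_0)+E\int_0^T\mu^i_tL(t,z_t^{X^i})\,dt+E\,\mu^i_Tl_T(X^i_T)\Big)=\Lambda(\mu).\qquad∎$$

**REMARK.** The same argument applies to the processes of finite cost in each of the following models, with the initial state fixed and the infimum finite.

(i) Adapted sequences with a convex cost $\sum_tL_t(\omega,X_{t-1},X_t)$, on a finite or infinite horizon.

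(ii) Integrals $X=x_0+\int h\,dV$ against an arbitrary semimartingale $V$, with a convex running cost $L(t,\omega,X_{t-},h_t)$ and a convex terminal cost.

(iii) Adapted right-continuous processes of finite variation, with values in random convex sets and differentials in random convex cones, under a convex terminal cost. Markets with proportional transaction costs are of this type.

In each case the corollary gives supporting prices without any interiority, recourse or no-arbitrage condition.

## 4. Localization

We return to the problem of §1. Let $U^X$ be the right-continuous version of $E[Q^X_t\mid\mathcal F_t]$; it is a martingale minus $\int_0^tL(r,z_r^X)\,dr$. By §3 there are adapted affine functions $\varphi_t(x)=a_t-\langle\tilde p_t,x\rangle$ such that, for every admissible $X$,
$$S^X_t=U^X_t-a_t+\langle\tilde p_t,X_t\rangle\quad\text{is a nonnegative supermartingale on }[0,T].\tag{4.1}$$
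The inequalities $S^X_0\le S^X_o$ and $S^X_T\ge0$ read
$$\beta-\varphi_0(X_0)\le l_0(X_0),\qquad\varphi_T(X_T)\le l_T(X_T).\tag{4.2}$$
By Proposition 1, choose admissible arcs $X^1=0,X^2,\dots$ such that the path of each admissible arc lies a.s. in the uniform closure of their paths.

We first adjust the endpoints. Apply Proposition 3 to $l_T$ and the convex hull of the points $(X^k_T,\varphi_T(X^k_T))$, and select measurably. This gives an $\mathcal F_T$-measurable $p_T$ with
$$\varphi_T(X_T)\le-\langle p_T,X_T\rangle-m_T(p_T)\le l_T(X_T).$$
The first inequality holds for the $X^k$, hence by continuity for every admissible $X$. The second holds by (1.3). In the same way there is a $p_0$ with
$$\beta-\varphi_0(X_0)\le\langle p_0,X_0\rangle-m_0(p_0).$$
Redefine
$$\tilde p_0=p_0,\quad a_0=\beta+m_0(p_0),\qquad\tilde p_T=p_T,\quad a_T=-m_T(p_T).\tag{4.3}$$
This can only increase $S^X_0$, and it can only decrease $S^X_T$ while leaving it nonnegative. So (4.1) remains true. In particular $m_T(p_T)$ is summable, as one sees by taking $X=0$.

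The *drift* of a special semimartingale will mean the density of the absolutely continuous part of its predictable finite variation part. Let $-\gamma^X$ be the drift of $\hat S^X$. By the Doob-Meyer theorem, $\gamma^X\ge0$ and $E\int_0^T\gamma^X\,dt<\infty$. Put
$$Y^X=\hat S^X-\hat S^0-U^X+U^0,$$
where the superscript $0$ refers to the zero arc. By (4.1),
$$Y^X_t=\lim_{r\downarrow t,\ r\text{ rational}}\langle\tilde p_r,X_r\rangle\quad(t<T),\qquad Y^X_T=\langle p_T,X_T\rangle.\tag{4.4}$$
Let $\delta^X$ be the drift of $Y^X$, let $\zeta^X$ be the density of $[Y^X,W]$, and let $y^X_t=Y^X_{t-}$. All of these can be taken predictable. With $\alpha=\gamma^0-L(t,0)$ we have
$$L(t,z^X)+\alpha-\delta^X=\gamma^X\ge0\quad\text{a.e.}\tag{4.5}$$
For $w=(\lambda,\lambda',\eta)$ put
$$c^X(w)=\lambda\delta^X+\lambda'y^X+\langle\eta,\zeta^X\rangle.$$
This is the drift of $\lambda Y^X$ when $d\lambda=\lambda'dt+\langle\eta,dW\rangle$.

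Inequality (4.5) concerns only the coefficients of admissible arcs. The next result extends it to arbitrary values of $\lambda'$ and $\eta$.

**PROPOSITION 5.** *Let $X^1,\dots,X^m$ be any admissible arcs, and let $\Delta=\{\lambda\in R^m\mid\lambda_i\ge0,\ \sum\lambda_i\le1\}$. For almost every $(t,\omega)$,*
$$L\Big(t,\sum_iu^{X^i}(w_i)\Big)+\alpha-\sum_ic^{X^i}(w_i)\ge0\tag{4.6}$$
*for all $w_i=(\lambda_i,\lambda_i',\eta_i)$ with $\lambda\in\Delta$.*

**Proof.** Denote the left side by $g(w)$, where now $w=(\lambda,\lambda',\eta)\in R^m\times R^m\times R^{m\times d}$. It is jointly measurable, and convex in $w$. By (4.5) and convexity,
$$g(\lambda,0,0)\le\Gamma:=\gamma^0+\sum_i\gamma^{X^i}<\infty,\qquad\lambda\in\Delta.\tag{4.7}$$
Hence if $g$ is negative at a point with $\lambda\in\Delta$, it is negative at a point with $\lambda\in\mathrm{int}\,\Delta$.

Suppose the assertion is false. By measurable selection there are a predictable set $B$ of positive measure and a predictable $w^*=(\lambda^*,\lambda'^*,\eta^*)$ with $\lambda^*\in\mathrm{int}\,\Delta$ and $g(w^*)<0$ on $B$. Shrinking $B$, we find an integer $j$ such that on $B$
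$$|w^*|\le j,\quad\Gamma\le j,\quad L\Big(t,\sum_iu^{X^i}(w^*_i)\Big)\le j,\quad g(w^*)\le-\frac1j,\quad\mathrm{dist}(\lambda^*,\partial\Delta)\ge\frac1j.$$
Choose $\varepsilon\in(0,1)$ with $\varepsilon j<(1-\varepsilon)/j$, and put $h=\varepsilon/(2j)$. Shrinking $B$ again, we may suppose that $|\lambda^*-b|\le h$ on $B$, for a fixed $b\in\Delta$ with $\mathrm{dist}(b,\partial\Delta)\ge1/j$. Define
$$\lambda_t=b+(1-\varepsilon)\int_0^{t\wedge\tau}1_B\,(\lambda'^*\,dr+\eta^*\,dW),$$
where $\tau$ is the first time at which the unstopped process is at distance $h$ from $b$, or $T$ if there is none. Then $\lambda_t\in\Delta$ for all $t$. Let $w_t$ consist of $\lambda_t$ and its two coefficients, and put $B'=B\cap[0,\tau]$.

Outside $B'$ we have $w=(\lambda,0,0)$. On $B'$,
$$w=(1-\varepsilon)w^*+\varepsilon(\tilde\lambda,0,0),\qquad\tilde\lambda=\lambda^*+(\lambda-\lambda^*)/\varepsilon,\tag{4.8}$$
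and $\tilde\lambda\in\Delta$ because $|\tilde\lambda-\lambda^*|\le2h/\varepsilon=1/j$.

The process $X=\sum\lambda_iX^i$ is an arc, with $z^X=\sum u^{X^i}(w_i)$. Its endpoints are convex combinations of those of $0,X^1,\dots,X^m$. By (4.8) and convexity,
$$L(t,z^X)\le j+|L(t,0)|+\sum_i|L(t,z^{X^i})|.$$
So $X$ is admissible. From (4.4) and the continuity of $\lambda$ we get $Y^X=\sum\lambda_iY^{X^i}$, and therefore $\delta^X=\sum c^{X^i}(w_i)$. Now (4.5) says that $g(w)\ge0$ a.e. But (4.7) and (4.8) give
$$g(w)\le-(1-\varepsilon)/j+\varepsilon j<0\quad\text{on }B'.$$
Thus $B'$ is a null set. It follows that $\lambda\equiv b$, so that $\tau=T$ a.s. and $B$ is null. This is a contradiction. ∎

**Proof of Theorem 1.** By Proposition 1, enlarge the sequence $(X^k)$ so that, for each admissible $X$, the vector $(z^X,y^X,\delta^X,\zeta^X)$ lies a.e. in the closure of the corresponding vectors for the $X^k$. Then $J(t)$ is a.e. the span of the ranges of the $u^{X^k}$.

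Fix $(t,\omega)$ outside a suitable null set. Let $G$ be the convex set of all points
$$\Big(\sum_ku^{X^k}(w_k),\ \sum_kc^{X^k}(w_k)-\alpha\Big),$$
where the sums are finite, $\lambda_k\ge0$ and $\sum\lambda_k\le1$. By Proposition 5, $c\le L(t,u)$ on $G$. The projection of $G$ spans $J(t)$. It has the form $C+H$, where $C$ is the convex hull of the $z^{X^k}$ and $H$ is a subspace. The function $L(t,\cdot)$ is finite on $C$, and $\mathrm{ri}\,C\subset\mathrm{ri}(C+H)$ by [15, Corollary 6.6.2]. Proposition 3 therefore gives a vector $\pi=(s,p,q)$ such that
$$c^{X^k}(w)-\alpha\le\langle\pi,u^{X^k}(w)\rangle-M(t,\pi)$$
for all $k$ and all $w$ with $0\le\lambda\le1$. In particular $M(t,\pi)$ is finite. Taking first $\lambda=0$ with $(\lambda',\eta)$ arbitrary, and then $w=(1,0,0)$, we obtain for $X=X^k$
$$\langle p,X\rangle=y^X,\qquad\sigma^\top p+q^\top X=\zeta^X,\qquad\delta^X-\alpha\le\langle\pi,z^X\rangle-M(t,\pi).\tag{4.9}$$
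These are countably many jointly measurable conditions, so $\pi$ can be selected predictably. For fixed $\pi$ they are closed conditions on $(z^X,y^X,\delta^X,\zeta^X)$. Hence (4.9) holds a.e. for every admissible $X$. Together with (4.5), it gives
$$0\le D^X\le\gamma^X\quad\text{a.e.}\tag{4.10}$$
Taking $X=0$ shows that $M(t,\pi_t)$ is summable. Then so is $\langle\pi,z^X\rangle$, for every admissible $X$.

Next we fix $p$ at the exceptional times. We use the following standard properties of a supermartingale $S$:
$$E[S_{t'}\mid\mathcal F_t]\le\hat S_t\le S_t\quad\text{a.s. for }t<t',\tag{4.11}$$
and $\hat S_t=S_t$ a.s. for all but countably many $t$. By the last property, (4.9) and Fubini's theorem, there is a null set $\mathcal N\subset[0,T]$, containing $0$ and $T$, such that for $t\notin\mathcal N$
$$\langle p_t-\tilde p_t,X^k_t\rangle=0\quad\text{a.s., for all }k.$$
By the density of the paths of the $X^k$, the same is true with any admissible $X$ in place of $X^k$. Redefine $p_t=\tilde p_t$ for $t\in\mathcal N$. Then (4.1) holds with $p$ in place of $\tilde p$, and the values $p_0$, $p_T$ are those in (4.3).

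We claim that $S^X_t+\int_0^tD^X\,dr$ is a supermartingale. By (4.10), the process $\hat S^X_t+\int_0^tD^X\,dr$ is a nonnegative local supermartingale with finite initial value, hence a supermartingale. For $t<t''<t'$, (4.11) gives
$$E\Big[S^X_{t'}+\int_t^{t''}D^X\,dr\ \Big|\ \mathcal F_t\Big]\le E\Big[\hat S^X_{t''}+\int_t^{t''}D^X\,dr\ \Big|\ \mathcal F_t\Big]\le\hat S^X_t\le S^X_t.$$
Letting $t''\uparrow t'$ proves the claim.

Finally define
$$\rho_t=-a_t-E\Big[\int_t^TM(r,\pi_r)\,dr+m_T(p_T)\ \Big|\ \mathcal F_t\Big].$$
By (4.3), $\rho_T=0$. Substituting the definitions of $S^X$ and $D^X$, we find
$$\rho_t+Z^X_t=S^X_t+\int_0^tD^X\,dr-\langle p_0,X_0\rangle-E\Big[Q^X_0+\int_0^TM(r,\pi_r)\,dr+m_T(p_T)\ \Big|\ \mathcal F_t\Big].$$
The last term is a martingale, so (1.5) holds. Since $\hat Z^X-Y^X$ is absolutely continuous, (1.6) is the second equation in (4.9). Thus $(\pi,\rho)$ is a dual arc. By (4.3) again,
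$$\Psi(\pi,\rho)=m_0(p_0)-a_0=-\beta.$$
By (1.8), no dual arc has a smaller value. ∎

## 5. Dual arcs as solutions of a backward equation

The next result justifies calling (1.5) and (1.6) an adjoint equation.

**THEOREM 3.** *Let $(\pi,\rho)$ be a dual arc, and let $A$ be the increasing process in the Doob-Meyer decomposition of $\hat\rho$. Suppose there are $n$ admissible arcs whose states are a.s. linearly independent at all times in $[t_1,t_2]$. Then $p$ agrees a.e. on this interval with a semimartingale $\hat p$ satisfying*
$$d\hat p=s\,dt+q\,dW+dN+dK\quad\text{on }(t_1,t_2].\tag{5.1}$$
*Here $N$ is a local martingale with $[N,W]=0$, and $K$ is a predictable process of finite variation such that*
$$\langle X,dK\rangle\le dA\quad\text{for every admissible }X.\tag{5.2}$$

**Proof.** Let $V$ be the matrix whose rows are the $n$ arcs. By (1.4) and (1.5), each component of $Vp$ is a difference of supermartingales plus an absolutely continuous process. Also $V^{-1}$ is a continuous semimartingale on $[t_1,t_2]$. Hence the right limits $\hat p$ of $p$ along the rationals exist there (with $\hat p_T=p_T$), agree a.e. with $p$, and form a special semimartingale. Write
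$$d\hat p=s\,dt+q'\,dW+dN+dK$$
with $N$ and $K$ of the kind stated. The product formula gives
$$d[\hat Z^X,W]=(\sigma^\top p+q'^\top X)\,dt.$$
Comparing with (1.6) for the rows of $V$, we get $q'=q$. The product formula then shows that the predictable finite variation part of $\hat\rho+\hat Z^X$ has differential $\langle X,dK\rangle-dA$. This is nonpositive by (1.5). ∎

In the situation of Corollary 1 we have $A=0$, and (5.2) becomes $\langle X-\bar X,dK\rangle\le0$. Thus $dK$ is normal at $\bar X_t$ to the set of admissible states, like the measure multiplier in [17]. If $\bar X$ stays in the interior of the convex hull of finitely many admissible arcs, then $dK=0$, and (5.1) has the form of Bismut's adjoint equation.

## 6. Examples

Our dual problem departs from Bismut's in three ways: $p$ need not be a semimartingale, $Z^X$ need not be a local martingale, and the conjugates are restricted to subspaces. Theorem 1 fails if any one of these is disallowed. In the examples $n=d=T=1$.

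**EXAMPLE 1** (no semimartingale adjoint). Let $k_t=\mathrm{sign}\,W_t$, $l_0=0$, $l_T(x)=-k_1x$, and
$$L(t,x,v,\sigma)=k_tv+\tfrac12(v^2+\sigma^2)\quad\text{if }|x|\le W_t^2,$$
with $L=+\infty$ otherwise. The arcs $0$ and $W^2$ are admissible, so $J(t)=R^3$ a.e.

Every admissible arc satisfies $k_tX_t=\int_0^tk\,dX$. To see this, let $h$ be smooth and equal to the sign function outside $[-1,1]$, and put $h_\varepsilon=h(\cdot/\varepsilon)$. Then
$$d(h_\varepsilon(W)X)=h_\varepsilon\,dX+Xh_\varepsilon'\,dW+(\tfrac12Xh_\varepsilon''+\sigma h_\varepsilon')\,dt.$$
The derivatives of $h_\varepsilon$ vanish unless $|W|\le\varepsilon$, and then $|X|\le\varepsilon^2$. Tanaka's formula and the occupation formula give
$$E\int_0^11_{\{|W|\le\varepsilon\}}\,dt=O(\varepsilon),\qquad E\int_0^11_{\{|X|\le\varepsilon^2\}}\sigma^2\,dt=O(\varepsilon^2).$$
By these estimates and the Schwarz inequality, the integrals of all terms but $h_\varepsilon\,dX$ tend to zero with $\varepsilon$.

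Consequently $\Phi(X)=\frac12E\int_0^1(v^2+\sigma^2)\,dt$, and the zero arc is optimal. Condition (b) of Corollary 1 forces $p=\mathrm{sign}\,W$ a.e. No process with right limits agrees a.e. with this one.

**EXAMPLE 2** (a singular term with no running state constraint). This uses the face-lifting phenomenon of [4]. Let the filtration be that of $W$. Let $L$ be $0$ when $v=0$ and $|\sigma|\le1$, and $+\infty$ otherwise. Let $l_0(x)=x$, and let $l_T(x)$ be $0$ when $x\ge1_{\{W_1>0\}}$ and $+\infty$ otherwise. The analogue of $(D_0)$ holds, and the constant arc $2$ satisfies the terminal constraint with a uniform margin. All the subspaces in (1.3) are full.

Let $X$ be admissible, $t<1$ and $\varepsilon>0$. On the event $\{-1<W_t<0\}$, change the measure so that $W$ has drift $(\varepsilon-W_t)/(1-t)$ on $[t,1]$. Taking the conditional expectation of $X_1$ under the new measure, we get on this event
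$$X_t+\varepsilon-W_t\ge P(\varepsilon+W_1-W_t>0).$$
Letting $t\to1$ and then $\varepsilon\to0$, we conclude that $X_1\ge g(W_1)$, where $g(x)=\min\{1,(1+x)^+\}$. Hence $\bar X_t=E[g(W_1)\mid\mathcal F_t]$ is optimal. Its coefficient $\bar\sigma_t=P(-1<W_1<0\mid\mathcal F_t)$ lies strictly between $0$ and $1$ for $t<1$.

Conditions (b) and (c) of Corollary 1 now give $s=q=0$, $p_0=1$, and $p_1=0$ on $\{-1<W_1<0\}$. For $X=\bar X+1$ we have $Z^{X-\bar X}=p-1$. If this were a local martingale, (1.6) would make it constant, which it is not. So Theorem 1(b) of [16] does not carry over verbatim to the stochastic case.

**EXAMPLE 3** (restriction of the conjugate). Let $l_0=l_T=0$, and let $L=-\sqrt v$ when $x=0$ and $v\ge0$, with $L=+\infty$ otherwise. Only the zero arc is admissible. Since $L$ has no subgradient at the origin, its unrestricted conjugate is everywhere positive, and could not give $\Psi=0$.

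**REMARK.** The subspace $J(t)$ can be larger than the admissible states alone would suggest. Let $V$ be a sticky Brownian motion [7], satisfying $V_0=0$ and $dV=1_{\{V=0\}}dt+1_{\{V>0\}}dW$ in a suitable filtration, and impose only the constraint $0\le x\le V_t$. On the set $\{V=0\}$, which has positive measure and contains no time interval, every admissible state is $0$. Yet the admissible arc $V$ has velocity $1$ there. Absolutely continuous arcs cannot behave in this way. This is why §4 varies the weights and does not introduce coordinates on the span of the admissible states.

## References

1. S. Álvarez, J. Deride and C. Hermosilla, *On the value function of convex Bolza problems governed by stochastic difference equations*, arXiv:2601.05207.
2. J.-M. Bismut, *Conjugate convex functions in optimal stochastic control*, J. Math. Anal. Appl. **44** (1973), 384–404.
3. J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl. **83** (1981), 495–530.
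4. M. Broadie, J. Cvitanić and H. M. Soner, *Optimal replication of contingent claims under portfolio constraints*, Rev. Financial Studies **11** (1998), 59–79.
5. A. Cadenillas and I. Karatzas, *The stochastic maximum principle for linear, convex optimal control with random coefficients*, SIAM J. Control Optim. **33** (1995), 590–624.
6. C. Castaing and M. Valadier, *Convex analysis and measurable multifunctions*, Lecture Notes in Math., vol. 580, Springer, 1977.
7. H.-J. Engelbert and G. Peskir, *Stochastic differential equations for sticky Brownian motion*, Stochastics **86** (2014), 993–1021.
8. W. H. Fleming and D. Vermes, *Convex duality approach to the optimal control of diffusions*, SIAM J. Control Optim. **27** (1989), 1136–1155.
9. I. Karatzas and G. Žitković, *Optimal consumption from investment and random endowment in incomplete semimartingale markets*, Ann. Probab. **31** (2003), 1821–1858.
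10. D. Kramkov and W. Schachermayer, *The asymptotic elasticity of utility functions and optimal investment in incomplete markets*, Ann. Appl. Probab. **9** (1999), 904–950.
11. Q. Lü and X. Zhang, *Well-posedness of backward stochastic differential equations with general filtration*, J. Differential Equations **254** (2013), 3200–3227.
12. T. Pennanen and A.-P. Perkkiö, *Duality in convex problems of Bolza over functions of bounded variation*, arXiv:1309.2121.
13. T. Pennanen and A.-P. Perkkiö, *Convex integral functionals of regular processes*, arXiv:1508.04609.
14. T. Pennanen and A.-P. Perkkiö, *Dual solutions in convex stochastic optimization*, arXiv:2205.15825.
15. R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, 1970.
16. R. T. Rockafellar, *Existence and duality theorems for convex problems of Bolza*, Trans. Amer. Math. Soc. **159** (1971), 1–40.
17. R. T. Rockafellar, *State constraints in convex control problems of Bolza*, SIAM J. Control **10** (1972), 691–715.
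18. R. T. Rockafellar and R. J.-B. Wets, *Deterministic and stochastic optimization problems of Bolza type in discrete time*, Stochastics **10** (1983), 273–312.
19. M. L. Weitzman, *Duality theory for infinite horizon convex models*, Management Sci. **19** (1973), 783–789.
20. K. Yosida and E. Hewitt, *Finitely additive measures*, Trans. Amer. Math. Soc. **72** (1952), 46–66.
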